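# A Short Convergence Proof for the Iterative Coordinate Descent Algorithm in Nonconvex Penalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Peng and Wang (2015) for the iterative coordinate descent algorithm (QICD). The original proof invokes Tseng's theory of coordinate descent, compares two cluster points, and argues by contradiction. We instead take one limit of the majorization functions. The limit touches the objective function from above at the given cluster point, and this identifies it. Regularity is then needed at one point instead of two, and the second cluster point need not exist. The argument uses no property of the loss other than continuity. We also show directly that the inner loop converges, and give two small examples that mark the scope of the theorem.

**Key Words:** Coordinate descent; Majorization minimization; MCP; Nonconvex penalty; Quantile regression; SCAD.

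## 1. INTRODUCTION

Let $(Y_i,\mathbf x_i)$, $i=1,\ldots,n$, be regression data, where $\mathbf x_i=(1,x_{i1},\ldots,x_{ip})^T$ and $p$ may be much larger than $n$. A sparse linear model for a conditional quantile can be fitted by minimizing the sum $Q$ of the quantile loss and a concave penalty. The QICD algorithm of Peng and Wang (2015) does this with two loops. The outer loop replaces $Q$ by a convex majorization function, and the inner loop applies cyclic coordinate descent to that function. Their main theorem says that, under a regularity condition, cluster points of the outer iterates are stationary for $Q$.

Their proof rests on three lemmas, a convergence theorem of Tseng (2001), and a characterization of convexity along lines. Given a cluster point $\boldsymbol\beta^{**}$, it takes a second cluster point $\boldsymbol\beta^*$ of the succeeding iterates. It establishes optimality at $\boldsymbol\beta^*$ and carries this back to $\boldsymbol\beta^{**}$ by contradiction, using regularity at both points. We know of no later simplification. Kim and Basu (2025) refer to this analysis when discussing their own algorithm. Naik and Kundu (2026) treat unpenalized median regression by Tseng's theory, assuming a compact level set.

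Short proofs are available for majorization minimization (MM) when every majorization function is minimized globally; see Razaviyayn, Hong, and Luo (2013, Theorem 1), Mairal (2013, Proposition 2.1), and Wang (2019, Theorem 7). They do not cover QICD, because coordinate descent on a quantile loss can stop short of the minimum. Mairal also requires a smooth approximation error, whereas here the error can have a kink where a coefficient vanishes.

Our proof examines the majorization functions that *produced* the iterates approaching a cluster point $\mathbf z$. Along a subsequence they converge to the majorization function based at $\mathbf z$ itself, so coordinate-wise optimality passes directly to $\mathbf z$. This removes the second cluster point, the convexity argument and the contradiction. No outside convergence theorem is used.

The closest earlier idea is that of Mairal (2013), who showed that a vanishing majorization gap at the new iterate forces first-order agreement there. Taking limits of linearization slopes is also familiar from difference-of-convex programming (Pham Dinh and Le Thi 1997), and the descent inequality is standard (Hunter and Lange 2004). What we add is that these ideas work for coordinate-wise minima, and that the upper bound on the penalty slopes takes care of the kink at zero.

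Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, Section 5 gives the examples, and Section 6 concludes. Definitions and proofs are in the appendices.

## 2. NONCONVEX PENALIZED QUANTILE REGRESSION

Fix $0<\tau<1$ and put $\rho_\tau(u)=u\{\tau-I(u<0)\}$. For $\boldsymbol\beta=(\beta_0,\ldots,\beta_p)^T$, the objective function is

$$
Q(\boldsymbol\beta)=L(\boldsymbol\beta)+\sum_{j=1}^p p_\lambda(|\beta_j|),\qquad L(\boldsymbol\beta)=n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-\mathbf x_i^T\boldsymbol\beta). \tag{1}
$$

We assume the following throughout.

**(P)** The penalty $p_\lambda$ is nondecreasing, concave and differentiable on $(0,\infty)$, is continuous at $0$, and has $p_\lambda'(0+)<\infty$.

These are the penalty conditions of Peng and Wang's Theorem 1, where differentiability is expressed as piecewise differentiability with equal one-sided derivatives. They hold for SCAD (Fan and Li 2001) and MCP (Zhang 2010). We write $p'_\lambda(0)$ for $p'_\lambda(0+)$, which is the right derivative at $0$. Then $0\le p'_\lambda(u)\le p'_\lambda(0)$ for all $u\ge0$.

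## 3. THE QICD ALGORITHM

### 3.1 THE MAJORIZATION MINIMIZATION STEP

Replacing each penalty term by its tangent line, as in Zou and Li (2008), gives the majorization function based at a point $\boldsymbol\alpha$:

$$
Q_{\boldsymbol\alpha}(\boldsymbol\beta)=L(\boldsymbol\beta)+\sum_{j=1}^p\Big\{p_\lambda(|\alpha_j|)+p'_\lambda(|\alpha_j|)\big(|\beta_j|-|\alpha_j|\big)\Big\}. \tag{2}
$$

A tangent to a concave function lies above it and agrees with it to first order. Since $\big||\beta_j|-|\alpha_j|\big|\le|\beta_j-\alpha_j|$, it follows that

$$
Q_{\boldsymbol\alpha}\ge Q,\qquad Q_{\boldsymbol\alpha}(\boldsymbol\alpha)=Q(\boldsymbol\alpha),\qquad Q_{\boldsymbol\alpha}(\boldsymbol\beta)-Q(\boldsymbol\beta)=o(\|\boldsymbol\beta-\boldsymbol\alpha\|)\ \text{ as }\boldsymbol\beta\to\boldsymbol\alpha. \tag{3}
$$

### 3.2 THE COORDINATE DESCENT STEP

Choose any $\boldsymbol\beta^{(0)}$. Iteration $k\ge1$ starts at $\boldsymbol\beta^{(k-1)}$ and works with

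$$
f_k=Q_{\boldsymbol\beta^{(k-1)}}.
$$

It cycles through $j=0,1,\ldots,p$, each time replacing $\beta_j$ by a minimizer of $f_k$ in that coordinate. As in Peng and Wang's Algorithm 3.1, this inner loop is run to convergence, and its limit is $\boldsymbol\beta^{(k)}$.

The updates are the exact minimizations in their equation (9), on which their theory is based. Neither that theory nor ours concerns the approximate weighted-median implementation discussed by Kim and Basu (2025).

## 4. CONVERGENCE THEORY

The definition of the algorithm presupposes that the inner loop has a limit. Lemma 1 shows that this can always be arranged. It is not otherwise needed for Theorem 1. In the lemma, a coordinate on which $f_k$ does not depend is left unchanged.

**Lemma 1.** Consider the inner loop of any iteration $k$.

1. If every update selects the minimizer nearest to the current value, the inner iterates converge. In particular, they converge if the minimizers are unique.
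2. If every update selects the smallest minimizer, or every update selects the largest, the inner iterates converge whenever they have a cluster point.

Peng and Wang handle the inner loop by applying Tseng's theorem to a cluster point of the inner iterates. That theorem requires $f_k$ to be nonconstant on every segment parallel to an axis, which makes the minimizers unique. Part 1 therefore covers every case in which it applies, and shows that the cluster point is a limit. The lemma also allows ties. These occur in the intercept update whenever $n\tau$ is an integer and the residuals are distinct.

**Theorem 1.** (Convergence property of QICD) Assume (P). Let $\{\boldsymbol\beta^{(k)}\}$ be generated as in Section 3.2, with any choices among tied minimizers, and let $\mathbf z$ be any cluster point of this sequence. Then $\mathbf z$ is a coordinate-wise minimum point of $Q_{\mathbf z}$. Moreover, $\mathbf z$ is a stationary point of $Q$ if and only if $Q_{\mathbf z}$ is regular at $\mathbf z$.

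Theorem 1 of Peng and Wang (2015) assumes that $\boldsymbol\beta^{(k_m-1)}\to\boldsymbol\beta^{**}$, that $\boldsymbol\beta^*$ is a cluster point of $\{\boldsymbol\beta^{(k_m)}\}$, and that $Q_{\boldsymbol\beta^{**}}$ is regular at both $\boldsymbol\beta^*$ and $\boldsymbol\beta^{**}$. It concludes that $\boldsymbol\beta^{**}$ is stationary for $Q$. This follows by taking $\mathbf z=\boldsymbol\beta^{**}$. Their remaining conditions, that the data lie in a compact set and that $Q(\boldsymbol\beta^{(0)})<\infty$, hold for any finite dataset.

Neither the existence of $\boldsymbol\beta^*$ nor regularity there is used. This is helpful for SCAD and MCP with $p>n$, where the level sets of $Q$ need not be bounded.

## 5. EXAMPLES

In both examples $\tau=1/2$ and the penalty is SCAD or MCP. We take $M>1$ so large that the penalty is constant on $[M-1,\infty)$. Thus $Q_{\boldsymbol\alpha}=L+\text{constant}$ whenever $\alpha_1,\ldots,\alpha_p\ge M$.

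### 5.1 REGULARITY CANNOT BE DROPPED

Coordinate descent is known to stall on absolute-value losses (Wu and Lange 2008). For an instance in our setting, let $p=1$ and let the three observations $(x_{i1},Y_i)$ be $(1,M+1)$, $(1,M+1)$ and $(0,0)$. Then

$$
L(\boldsymbol\beta)=\tfrac16\big(2|M+1-\beta_0-\beta_1|+|\beta_0|\big).
$$

The point $\mathbf z=(1,M)^T$ is the unique minimizer of $L$ on each coordinate line through it, so QICD started there never moves. Yet $Q'(\mathbf z;(-1,1)^T)=-1/6$. The closing assertion of Peng and Wang's theorem, that every cluster point is stationary, must therefore be read under its regularity hypothesis.

### 5.2 THE INNER LIMIT CANNOT BE REPLACED BY AN ARBITRARY CLUSTER POINT

With unrestricted tie-breaking the inner loop can cycle, in the spirit of Powell (1973). Let $\mathbf x_1=(1,1,-1)^T$, $\mathbf x_2=(1,-1,-1)^T$, $Y_1=M$ and $Y_2=-M$. In the coordinates $b_j=\beta_j-M$,

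$$
L=\tfrac12\max\{|b_1|,\ |b_0-b_2|\}.
$$

The following are two full sweeps of exact coordinate minimization:

$$
(0,1,0)\to(1,1,0)\to(1,1,0)\to(1,1,1)\to(0,1,1)\to(0,1,1)\to(0,1,0).
$$

If cluster points of the inner loop were admitted as its output, every $\boldsymbol\beta^{(k)}$ could equal the starting point $\mathbf z$. Near $\mathbf z$, both $Q$ and $Q_{\mathbf z}$ equal $b_1/2$ plus a constant. Hence $Q_{\mathbf z}$ is regular at $\mathbf z$, but $\mathbf z$ is not stationary. The original theorem would thus be false for this looser version of the algorithm. Under the tie rules of Lemma 1, the two versions coincide.

## 6. DISCUSSIONS

The proof of Theorem 1 uses two facts about the inner loop: it does not increase $f_k$, and it ends at a coordinate-wise minimum point of $f_k$. It therefore applies to any continuous loss and any inner solver with these properties. This includes global minimization of $f_k$, as in Peng and Wang's equation (8).

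The theorem also shows that the one remaining regularity condition is necessary as well as sufficient. Like the original, it does not assert that the outer iterates converge or have a cluster point.

## APPENDIX A: SOME RELEVANT NOTATION

The terminology is that of Tseng (2001). Let $\mathbf e_0,\ldots,\mathbf e_p$ be the coordinate vectors. For $f:\mathbf R^{p+1}\to\mathbf R$, put

$$
f'(\mathbf z;\mathbf d)=\liminf_{t\downarrow0}\,\{f(\mathbf z+t\mathbf d)-f(\mathbf z)\}/t .
$$

- $\mathbf z$ is a *stationary point* of $f$ if $f'(\mathbf z;\mathbf d)\ge0$ for all $\mathbf d$.
- $\mathbf z$ is a *coordinate-wise minimum point* of $f$ if $f(\mathbf z)\le f(\mathbf z+t\mathbf e_j)$ for all $j$ and all real $t$.
- $f$ is *regular* at $\mathbf z$ if $f'(\mathbf z;\mathbf d)\ge0$ for every $\mathbf d$ such that $f'(\mathbf z;d_j\mathbf e_j)\ge0$ for all $j$.

At a coordinate-wise minimum point every $\mathbf d$ meets the last condition. At such a point, regularity and stationarity are therefore equivalent.

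## APPENDIX B: PROOF OF THE CONVERGENCE OF THE ALGORITHM

**Proof of Lemma 1.** On lines parallel to the axes, $f_k$ is convex and piecewise linear. Its slopes on all such lines form a finite set, because each summand has at most two slopes in each coordinate. Let $c>0$ be the smallest nonzero absolute slope.

By convexity, a piece of slope zero consists of minimizers, so a step to the nearest minimizer crosses no such piece. The step therefore lowers $f_k$ by at least $c$ times its length. Since $f_k$ is bounded below and no update increases it, these steps have finite total length. This proves part 1.

If the smallest minimizer is always selected, every upward step goes to the nearest minimizer. Each coordinate then has finite total upward movement, and so has a limit in $[-\infty,\infty)$. If there is a cluster point, all these limits are finite. The case of the largest minimizer is symmetric. □

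**Proof of Theorem 1.** Fix $j$ and $t$. The inequality $f_k(\boldsymbol\beta)\le f_k(\boldsymbol\beta+t\mathbf e_j)$ holds just after each update of coordinate $j$, so it holds at the limit of the inner loop:

$$
f_k(\boldsymbol\beta^{(k)})\le f_k(\boldsymbol\beta^{(k)}+t\mathbf e_j). \tag{B.1}
$$

No update increases $f_k$, so (3) gives

$$
Q(\boldsymbol\beta^{(k)})\le f_k(\boldsymbol\beta^{(k)})\le f_k(\boldsymbol\beta^{(k-1)})=Q(\boldsymbol\beta^{(k-1)}).
$$

Thus $Q(\boldsymbol\beta^{(k)})$ is nonincreasing, and by continuity its limit is $Q(\mathbf z)$. The same inequalities then give $f_k(\boldsymbol\beta^{(k)})\to Q(\mathbf z)$.

The slopes $w_{kj}=p'_\lambda(|\beta_j^{(k-1)}|)$ lie in $[0,p'_\lambda(0)]$. Pass to a subsequence along which $\boldsymbol\beta^{(k)}\to\mathbf z$ and $w_{kj}\to w_j$ for $j=1,\ldots,p$. By (2),

$$
f_k(\boldsymbol\beta)=f_k(\boldsymbol\beta^{(k)})+L(\boldsymbol\beta)-L(\boldsymbol\beta^{(k)})+\sum_{j=1}^p w_{kj}\big(|\beta_j|-|\beta_j^{(k)}|\big).
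$$

Hence $f_k$ converges, uniformly on bounded sets, to

$$
f(\boldsymbol\beta)=L(\boldsymbol\beta)+\sum_{j=1}^p\Big\{p_\lambda(|z_j|)+w_j\big(|\beta_j|-|z_j|\big)\Big\}.
$$

Since every $f_k\ge Q$, we have $f\ge Q$. Evaluating this at $\mathbf z$ with its $j$th coordinate replaced by $u$ gives

$$
p_\lambda(u)\le p_\lambda(|z_j|)+w_j(u-|z_j|)\qquad\text{for all }u\ge0.
$$

If $z_j\ne0$, letting $u\to|z_j|$ from both sides gives $w_j=p'_\lambda(|z_j|)$. If $z_j=0$, letting $u\downarrow0$ gives $w_j\ge p'_\lambda(0)$, and equality holds because $w_j\in[0,p'_\lambda(0)]$. Therefore $f=Q_{\mathbf z}$.

Taking the limit in (B.1) now shows that $\mathbf z$ is a coordinate-wise minimum point of $Q_{\mathbf z}$. It is consequently stationary for $Q_{\mathbf z}$ if and only if $Q_{\mathbf z}$ is regular at $\mathbf z$. By (3), $Q$ and $Q_{\mathbf z}$ have the same directional derivatives at $\mathbf z$, which completes the proof. □
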